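# A Spectral Law for the Validation Size in Example Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Example reweighting corrects a biased training set by comparing training gradients with those of a small clean validation set, which is consulted throughout training. We determine how the size $M$ of that set limits the accuracy of the reweighted gradient. Suppose an $\alpha$ fraction of the training data is clean, the rest is arbitrary, and the clean gradients have second-moment eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We give a gradient-alignment algorithm whose mean squared error along the training trajectory is
$$\tilde O\Big(\frac{\lambda_1+\cdots+\lambda_{\lceil M/\alpha\rceil}}{M}\Big).$$
The bound holds for any model and any optimizer. It does not depend on the dimension or the number of steps. For fixed $\alpha$ it is optimal up to logarithmic factors, for every spectrum. Fitting the validation set costs the whole trace divided by $M$, so reweighting removes the tail of that trace. As $M$ grows, the error vanishes uniformly in the dimension exactly when $\lambda_j\to0$.

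## 1. Introduction

Label noise and class imbalance both make the training loss differ from the loss one cares about. Ren et al. (2018) proposed a single remedy for both: at every step, weight each training example by the alignment of its gradient with the gradient on a small clean validation set. In their experiments, 15 validation images were nearly as useful as 1,000, and much more useful than the same images spent on fine-tuning.

Their analysis concerns convergence to a critical point of the *validation* loss, and so cannot explain this observation. For the loss $\frac12\|\theta-z\|^2$, the only such point is the validation mean. Its expected squared error is $\operatorname{tr}(\Sigma)/M$, where $\Sigma$ is the covariance of $z$, whatever the training set contains. This leaves open what a large biased training set adds to $M$ clean examples.

There are two obstacles. First, a validation gradient carries noise in every direction of a very large parameter space. Second, every iterate depends on the validation set, so its gradients cease to be unbiased. Existing guarantees for arbitrary corruption have an error floor of order $\lambda_1/\alpha$. Existing guarantees for reusing a sample of gradients assume bounded gradient norms, which forces a bounded trace.

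We remove both obstacles under a second-moment assumption on the clean examples alone. Theorem 4 gives the rate in the abstract, and Theorem 6 gives the lower bound. The algorithm uses two ideas.

- **The training set locates the target gradient.** A convex program finds a subspace of dimension $M/\alpha$ that nearly contains it. The validation set is needed only inside this subspace.
- **An overfitted validation batch is itself a biased dataset.** Its bias can be corrected by reweighting against a second batch. A smaller bias can be learned from noisier feedback, so the second batch overfits less. After $\log M$ such levels the bias is negligible.

## 2. Related Work

Weights learned from validation gradients are used for label noise (Ren et al., 2018; Shu et al., 2019), data selection (Xia et al., 2024) and Byzantine-robust training (Cao et al., 2021). Their dynamics under label noise are studied in arXiv:2510.12209. We ask for the best accuracy that any such method can reach.

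Our setting is a version of the semi-verified model of Charikar et al. (2017). For covariance bounded by $\lambda_1I$, the optimal squared error of list decoding is $\lambda_1/\alpha$ (Diakonikolas et al., 2021). The closest work is by Liu et al. (2023), who build on the subspace filter of Diakonikolas et al. They estimate a high-variance subspace from untrusted gradients and use clean data inside it, an idea we adopt. Their bound keeps the term $\lambda_1/\alpha$ for every $M$, and their training guarantee is for strongly convex losses. Chen et al. (2025) obtain vanishing error for one mean when the clean distribution is an isotropic Gaussian.

Sample reuse is the subject of adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016). For bounded queries, private multiplicative weights (Hardt & Rothblum, 2010) gives squared error of order $M^{-2/3}$. This is optimal for mechanisms that must also be accurate on the sample (Lyu & Talwar, 2024). Gribelyuk et al. (2026) study bounded scalar queries without that requirement, and we claim no priority for that special case. Ghazi et al. (2024) observed that Gaussian noise in a vector-valued multiplicative update has no dimension-dependent cost.

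We use that observation, the posterior resampling argument of Jung et al. (2020), per-example budgets as in Feldman & Zrnic (2021), signed multiplicative weights (Kivinen & Warmuth, 1997), and the quadratic surrogate for the exponential of Catoni (2012). Proposition 1 is related to convex aggregation (Tsybakov, 2003).

## 3. Reweighting with a Reused Validation Set

### 3.1. From the best weighting to an online estimation problem

The training set has $N$ examples, with losses $f_i$ and gradients $g_i(\theta)=\nabla f_i(\theta)\in\mathbb R^d$. There is an unknown probability vector $p$ of *target weights*, with
$$p_i\le \frac1{\alpha N},\qquad 0<\alpha\le\tfrac12 .$$
The target loss is $L=\sum_ip_if_i$. Under label noise, $p$ is uniform on the clean examples. Under class imbalance, it restores the desired class proportions. Nothing is assumed about examples with $p_i=0$.

As in Ren et al., the validation set lies inside the training set. It consists of $M\ge2$ independent draws from $p$. Our benchmark is therefore training on the entire cleaned dataset. The remaining gap between $L$ and a population loss does not involve the validation set.

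At step $t=1,\dots,T$, an optimizer chooses $\theta_t$. The algorithm returns a probability vector $w_t$, which defines $\hat g_t=\sum_iw_{t,i}\,g_i(\theta_t)$. The optimizer may be randomized and may know $p$, but it sees the validation set only through $w_1,\dots,w_{t-1}$. We measure
$$\mathrm{Err}=\frac1T\sum_{t=1}^T\mathbb E\,\|\hat g_t-\nabla L(\theta_t)\|^2 .$$

For a vector $v\in\mathbb R^N$, write
$$v[\psi]=\sum_iv_i\psi(i),\qquad S_v(\theta)=\sum_iv_i\,g_i(\theta)g_i(\theta)^\top .$$
Let $\|A\|_{(k)}$ be the sum of the $k$ largest eigenvalues of $A$, which is a convex function of $A$. Let $c(x)=1+x+x^2/2$. The letter $C$ denotes absolute constants.

### 3.2. Example: using each validation example once

We begin with a simple rule, which differs from that of Ren et al. mainly in remembering its weights. Suppose $\|S_p(\theta)\|_F\le F$ for all $\theta$. Equivalently, the inner product of two independent clean gradients has root mean square at most $F$.

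Start with uniform $w$, and split each step into $M$ sub-steps. In each sub-step, do the following.

1. Replace $w$ by the probability vector $v$ that minimizes $\mathrm{KL}(v\|w)$ subject to $\|S_v(\theta_t)\|_F\le F$. Record it, and put $\hat g=\sum_iw_ig_i(\theta_t)$.
2. With probability $1/(2T)$, take an unused validation example, if one remains, and let $h$ be its gradient at $\theta_t$. Multiply each $w_i$ by $c(\eta\langle g_i(\theta_t),h-\hat g\rangle)$ and normalize.

Let $w_t$ be the average of the weights recorded during step $t$.

**Proposition 1.** *With $\eta=F^{-1}\sqrt{2\ln(1/\alpha)/(5M)}$, this rule has $\mathrm{Err}\le12F\sqrt{\ln(1/\alpha)/M}$.*

The proof is in Appendix A. The rate is optimal over this class (Section 4), but it does not exploit faster spectral decay. For that we reuse the validation examples.

### 3.3. Implementation with reuse

Let $J=\lceil\log_2M\rceil$, $q=J+2$ and $m=\lfloor M/(J(J+1))\rfloor$. There are $J+1$ *classes* $R\in\{1,2,4,\dots,2^J\}$ and $J$ *levels* $j=1,\dots,J$.

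Each pair $(R,j)$ receives its own batch of $m$ validation examples, with empirical distribution $\hat p^{R,j}$. It also keeps two weights $W^\pm_{R,j}(i)$ for each training example, initially equal to 1. Put
$$s_j=\frac{2^{j+1}q}{m},\qquad b_{R,j}=\frac{2^{-j}}{R},\qquad \nu^{R,j}_i=\frac{b_{R,j}}N\big(W^+_{R,j}(i)-W^-_{R,j}(i)\big).$$

> **Algorithm 1** (parameters $k,\tau,T$). Set $E(i)=0$ for all $i$. At step $t$:
>
> 1. Let $v$ maximize $\sum_i\log v_i$ subject to $\sum_iv_i\le1$ and $\|S_v(\theta_t)\|_{(k)}\le\tau$. Let $\Pi_t$ project onto the top $k$ eigenvectors of $S_v(\theta_t)$. Put $\phi_t(i)=\Pi_tg_i(\theta_t)/\sqrt\tau$.
> 2. Add $\|\phi_t(i)\|^2/T$ to $E(i)$. Assign $i$ to the smallest class $R\ge E(i)$. If there is none, *drop* $i$.
> 3. For each class $R$, let $\psi(i)=\phi_t(i)/(M\sqrt{RT})$ on that class and $\psi(i)=0$ elsewhere. Perform $M^2$ sub-steps. In each, set $a^0=0$ and, for $j=1,\dots,J$:
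>    - let $a^j$ be the projection of $a^{j-1}+\nu^{R,j}[\psi]$ onto the ball of radius $1/M$ about $0$;
>    - *release* $y=\hat p^{R,j}[\psi]-a^j+s_j\xi$, with fresh $\xi\sim\mathcal N(0,I_d)$;
>    - with $x(i)=\langle\psi(i),y\rangle/s_j$, multiply $W^\pm_{R,j}(i)$ by $c(\pm x(i))-\|\psi(i)\|^2$.
>
>    Let $\bar a_R$ be the average of $a^J$ over these sub-steps.
> 4. Put $A_t=M\sqrt{\tau T}\sum_R\sqrt R\,\bar a_R$. Return the probability vector $w_t$ minimizing $\|\sum_iw_{t,i}g_i(\theta_t)-A_t\|$.

If $k\ge d$, take $\Pi_t=I$. If $m=0$, skip step 3 and take $A_t=0$.

The score $x(i)$ is the alignment of a training gradient with a noisy validation residual. Each level has twice the noise of the previous one and makes corrections half as large. The classes handle heavy tails by limiting how much any one example can influence the releases.

**Training time.** Each step solves two convex programs and makes $O(M^2\log^2M)$ passes over the training gradients. We have not tried to optimize this cost.

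### 3.4. Analysis: accuracy of the reweighted gradients

**Definition 1.** A problem is *$(k,\tau)$-bounded* if $\|S_p(\theta)\|_{(k)}\le\tau$ for all $\theta$.

Gradients of norm at most $\sigma$, as assumed by Ren et al., give $\tau=\sigma^2$ for every $k$. Definition 1 is much weaker: it allows heavy tails and an arbitrarily large trace. The two lemmas below assume it. Put $\Lambda=\log_2(M/\alpha)$.

**Lemma 2.** *At every step, $p[\|\phi_t\|^2]\le1$ and $\|(I-\Pi_t)\nabla L(\theta_t)\|^2\le\tau/(\alpha k)$.*

**Lemma 3.** *Suppose $m\ge1$. Fix a class $R$, and index all $TM^2$ of its sub-steps by $n$. Then*
$$\sum_n\mathbb E\,\|a_n^J-p[\psi_n]\|^2\le\frac{CJ^2\Lambda}{mR}.$$

Together they give our main result.

**Theorem 4.** *For every $(k,\tau)$-bounded problem, every optimizer and every $T$, Algorithm 1 satisfies*
$$\mathrm{Err}\le\tau\left(\frac{C\,(\log_2M)^6\log_2(M/\alpha)}{M}+\frac1{\alpha k}\right).$$
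*In particular, $k=\lceil M/\alpha\rceil$ gives $\mathrm{Err}=\tilde O(\tau/M)$.*

**Corollary 5.** *Suppose also that $\nabla L$ is $\beta$-Lipschitz and $L(\theta_1)-\inf L\le\Delta$. With $k=\lceil M/\alpha\rceil$, the iterates $\theta_{t+1}=\theta_t-\hat g_t/\beta$ satisfy*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(\theta_t)\|^2\le\frac{2\beta\Delta}T+\tilde O\Big(\frac\tau M\Big).$$

No convexity is needed, and the smoothness and initial gap affect only the number of steps. A matching lower bound holds already for convex losses. Write $\lambda_{[n]}=\lambda_1+\cdots+\lambda_n$.

**Theorem 6.** *Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and $r=\lfloor\log_2(1/\alpha)\rfloor$. There are a training set of convex $1$-smooth losses and a family of target weights $p\le1/(\alpha N)$ with the following properties.*

1. *For every $p$ in the family and every $\theta$, the gradient covariance is at most $\operatorname{diag}(\lambda_j)$ and $\|\nabla L(\theta)\|^2\le2\lambda_{[2Mr]}/M$.*
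2. *Any estimator $\hat\theta$ based on the training and validation sets has $\mathbb E\|\nabla L(\hat\theta)\|^2\ge\lambda_{[2Mr]}/(4M)$ for some $p$ in the family.*

*The same lower bound holds for $\mathrm{Err}$.*

The proofs are in Appendices B–E.

## 4. Results and Discussion

**The rate for a given spectrum.** Consider all problems whose gradient covariance has eigenvalues at most $\lambda_j$, and for which $\|\nabla L\|^2\le4\lambda_1$. They are $(k,5\lambda_{[k]})$-bounded for every $k$. Theorem 4, together with Theorem 6 applied at $\alpha=1/2$, gives
$$\frac{\lambda_{[2M]}}{4M}\ \le\ \text{minimax }\mathrm{Err}\ \le\ \tilde O\Big(\frac{\lambda_{[\lceil M/\alpha\rceil]}}M\Big).$$
The two spectral sums differ by a factor of at most $1/\alpha$. For fixed $\alpha$, the optimal error is therefore the average of the top $M$ eigenvalues, up to logarithms. Choosing $k=\lceil\sqrt M\rceil$ in Theorem 4 shows that the minimax error tends to zero whenever $\lambda_j\to0$. The lower bound gives the converse.

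**Table 1.** Squared error, omitting logarithms. The first two columns concern a single estimate. The last holds along an adaptive trajectory.

| Spectrum | Validation mean | List-decoding bound | Theorem 4 |
|---|---|---|---|
| $\lambda_j=j^{-\gamma}$, $0<\gamma<1$ | $d^{1-\gamma}/M$ | $1/\alpha$ | $\alpha^{\gamma-1}M^{-\gamma}$ |
| $K$ eigenvalues $1$, the rest $\epsilon$ | $(K+\epsilon d)/M$ | $1/\alpha$ | $K/M+\epsilon/\alpha$ |
| Trace $1$ | $1/M$ | $1/\alpha$ | $1/M$ |

**Diminishing returns from validation data.** In the second row, the bound falls until $M\approx\alpha K/\epsilon$ and then levels off. The validation mean catches up only at $M\approx\alpha d$. This has the same shape as the plateau, and the late recovery of fine-tuning, reported by Ren et al. The comparison is qualitative, since our constants say nothing at $M=15$.

**Severe noise or imbalance.** Proposition 1 depends on $\alpha$ only through $\sqrt{\log(1/\alpha)}$. It is optimal up to a constant when $M\ge r$. To see this, apply Theorem 6 with $2Mr$ eigenvalues equal to $F/(4\sqrt{2Mr})$ and the rest zero. Then $\|S_p\|_F\le F$, and the error is at least $(F/8)\sqrt{r/(2M)}$.

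## 5. Conclusion

A biased training set lets $M$ validation examples pay for only the top $M/\alpha$ directions of gradient noise. Reusing those examples at every step costs only logarithmic factors, however long training lasts.

Our guarantees are averages over steps, and they require a known spectral bound. Algorithm 1 is far more expensive than mini-batch reweighting, and we report no experiments. For general spectra, the exact dependence on $\alpha$ remains open between the indices $M\log(1/\alpha)$ and $M/\alpha$.

## A. Accuracy of the single-use rule

We will use
$$c(x)\ge\tfrac12,\qquad \log c(x)\ge x-x^2/2. \tag{1}$$
The second inequality follows from $c(x)c(-x)=1+x^4/4\ge1$ and $\log c(-x)\le c(-x)-1$.

*Proof of Proposition 1.* Put $\ell=\ln(1/\alpha)$, and first suppose that validation examples never run out. The potential $\mathrm{KL}(p\|w)$ is nonnegative and starts at most $\ell$. The projection is onto a closed convex set containing $p$. By the Pythagorean inequality for relative entropy (Csiszár, 1975), it does not increase the potential.

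Consider an update. Put $e=\nabla L-\hat g$, $u=h-\hat g$ and $x_i=\eta\langle g_i,u\rangle$. By (1) and $\log z\le z-1$, the potential decreases by
$$\sum_ip_i\log c(x_i)-\log\sum_iw_ic(x_i)\ \ge\ \eta\langle e,u\rangle-\frac{\eta^2}2u^\top(S_p+S_w)u .$$
Both $\|\nabla L\|^2$ and $\|\hat g\|^2$ are at most $F$, so $\|e\|^2\le4F$. The example $h$ is fresh, so $\mathbb Eu=e$ and
$$\|\mathbb Euu^\top\|_F=\|\operatorname{Cov}(h)+ee^\top\|_F\le5F .$$
The expected decrease is therefore at least $\eta\|e\|^2-5\eta^2F^2$.

Each of the $TM$ sub-steps performs an update independently with probability $1/(2T)$. Summing shows that the average of $\mathbb E\|e\|^2$ over sub-steps is at most
$$\frac{2\ell}{\eta M}+5\eta F^2=2\sqrt{10}\,F\sqrt{\ell/M}.$$

By Chernoff's bound, more than $M$ updates are requested with probability at most $e^{-M/6}$. The squared error is always at most $4F$. The finite supply thus adds at most $4Fe^{-M/6}\le5.1F\sqrt{\ell/M}$, where we used $\ell\ge\ln2$. Averaging the weights within a step can only reduce the squared error. ∎

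## B. Locating the target gradient

*Proof of Lemma 2.* The projection $\Pi_t$ has rank at most $k$, so $p[\|\phi_t\|^2]=\operatorname{tr}(\Pi_tS_p)/\tau\le1$.

The feasible set of step 1, within $v\ge0$, is compact and convex. It contains $p$, and it contains all sufficiently small positive vectors. The maximizer $v$ is therefore positive. First-order optimality in the direction $p-v$ gives $\sum_ip_i/v_i\le N$. Since $p_i\le1/(\alpha N)$,
$$\sum_i\frac{p_i^2}{v_i}\le\frac1\alpha .$$
For a unit vector $z$ in the kernel of $\Pi_t$, Cauchy–Schwarz gives
$$\langle z,\nabla L\rangle^2\le\Big(\sum_i\frac{p_i^2}{v_i}\Big)\,z^\top S_vz\le\frac{\lambda_{k+1}(S_v)}\alpha\le\frac\tau{\alpha k}.\qquad∎$$

## C. Reusing the validation set

*Proof of Lemma 3.* Condition on the optimizer's private randomness, and omit $R$ from subscripts and superscripts. Let $\mathcal Y$ be the sequence of all releases, over all classes and levels. Each $\psi_n$, $a_n^j$ and $\nu_n^j$ is a function of the releases that precede its use.

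Let $U$ be the set of examples ever assigned to class $R$. For every $\mathcal Y$,
$$\|\psi_n(i)\|\le\frac1M,\qquad\sum_n\|\psi_n(i)\|^2\le1,\qquad\psi_n=0\text{ off }U,\qquad p(U)\le\frac2R. \tag{2}$$
The first two bounds hold because $E(i)\le R$ while $i$ is in class $R$. For the last, Lemma 2 shows that the final value of $E$ has $p[E]\le1$. When $R\ge2$, this final value exceeds $R/2$ on $U$, so Markov's inequality applies. The case $R=1$ is trivial.

Below, $\|\cdot\|_q$ is the $L^q$ norm over both the run and an independent index $i\sim p$.

**Step 1: the posterior of a batch is close to $p$.** Let $z$ be the first member of the level-$j$ batch. For $p_i>0$, define
$$r_j(i)=\frac{\Pr(z=i\mid\mathcal Y)}{p_i},\qquad r_0=0,\qquad\mu_n^j=p[r_j\psi_n].$$
The members of a batch are exchangeable given $\mathcal Y$. Hence, for $j\ge1$,
$$\mathbb E\big[\hat p^j[\psi_n]\mid\mathcal Y\big]=\mu_n^j. \tag{3}$$
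We claim that
$$\|r_j-1\|_q\le3\cdot2^{-j}\qquad(0\le j\le J). \tag{4}$$

This is clear for $j=0$. For $j\ge1$, put $\kappa=2^{-j}/q$. Let $\mathsf P$ and $\mathsf P'$ be the laws of $\mathcal Y$ for two validation sets that differ only in whether $z=i$ or $z=i'$.

Under both laws, each release is Gaussian given the earlier ones. The conditional means differ only at class $R$ and level $j$, where they differ by $\delta_n=(\psi_n(i)-\psi_n(i'))/m$. By (2),
$$V:=\sum_n\frac{\|\delta_n\|^2}{s_j^2}\le\frac4{m^2s_j^2}=\kappa^2 .$$
For any real $\gamma$, the variable $(d\mathsf P/d\mathsf P')^\gamma e^{-\gamma(\gamma-1)V/2}$ is the final value of a Gaussian exponential martingale, so it has mean 1 under $\mathsf P'$. For $\gamma=\pm1/\kappa$ we have $0\le\gamma(\gamma-1)/2\le\gamma^2$. Thus $\mathbb E_{\mathsf P'}(d\mathsf P/d\mathsf P')^\gamma\le e$.

By Bayes' rule, $r_j(i)$ is the density of $\mathcal Y$ given $z=i$, divided by its unconditional density. These two laws arise by averaging $\mathsf P$ and $\mathsf P'$ over $i'\sim p$ and over the other validation examples. The function $(x,y)\mapsto x^\gamma y^{1-\gamma}$ is jointly convex for both values of $\gamma$. Therefore $\mathbb E\,r_j(i)^{\pm1/\kappa}\le e$.

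Put $Y=|\log r_j(i)|/\kappa$, so that $\mathbb Ee^Y\le2e$. Since $\kappa q\le1$, convexity gives
$$|r_j(i)-1|\le e^{\kappa Y}-1\le\kappa q\,e^{Y/q}.$$
Taking $L^q$ norms gives $\|r_j-1\|_q\le2^{-j}(2e)^{1/q}$, which proves (4).

**Step 2: each level learns the change in the posterior.** Fix $j\ge1$, and write $s=s_j$, $b=b_{R,j}$ and $D_n=\hat p^j[\psi_n]-a_n^j$. Then
$$\|D_n\|\le\frac2M\le s,\qquad x_n(i)=\langle\psi_n(i),\xi_n\rangle+\frac{\langle\psi_n(i),D_n\rangle}s .$$
Given the validation set and all earlier noise, $x_n(i)^2$ has mean at most $2\|\psi_n(i)\|^2$. The multiplier of $W^\pm(i)$ therefore has conditional mean at most $1\pm\langle\psi_n(i),D_n\rangle/s$. The multiplier is positive by (1), because $\|\psi_n(i)\|^2\le1/4$.

Let $Z$ be the final value of $\frac bN\sum_i(W^+(i)+W^-(i))$. Its initial value is $2b$. Summing the conditional increments gives
$$s(\mathbb EZ-2b)\le\sum_n\mathbb E\langle\nu_n^j[\psi_n],D_n\rangle\le\sum_n\mathbb E\langle a_n^j-a_n^{j-1},D_n\rangle. \tag{5}$$
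The second inequality holds because $a_n^j$ is the projection of $a_n^{j-1}+\nu_n^j[\psi_n]$ onto a ball containing $\hat p^j[\psi_n]$.

Next we bound the final weights from below. By (1), and since $1-2a\ge e^{-4a}$ for $0\le a\le1/4$,
$$c(\pm x)-\|\psi\|^2\ge c(\pm x)(1-2\|\psi\|^2)\ge\exp\big(\pm x-x^2/2-4\|\psi\|^2\big).$$
Together with (2), this gives
$$\pm\sum_nx_n(i)\le\log W^\pm(i)+\tfrac12\sum_nx_n(i)^2+4. \tag{6}$$

Let $u_i=p_i(r_j(i)-r_{j-1}(i))\mathbf 1_U(i)$, so that $u[\psi_n]=\mu_n^j-\mu_n^{j-1}$. Let $G(i)=\sum_n\langle\psi_n(i),\xi_n\rangle$. Then
$$\sum_n\langle u[\psi_n],D_n\rangle=s\sum_iu_i\Big(\sum_nx_n(i)-G(i)\Big).$$
Apply (6) with the sign of $u_i$, and then the inequality
$$|u_i|\log W\le\frac bNW+|u_i|\log\frac{N|u_i|}b-|u_i|,$$
which is a form of $\log z\le z-1$. We obtain
$$\sum_n\langle\mu_n^j-\mu_n^{j-1},D_n\rangle\le s\Big(Z+\sum_i|u_i|H(i)\Big), \tag{7}$$
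where
$$H(i)=\log_+\frac{N|u_i|}b+3+\tfrac12\sum_nx_n(i)^2+|G(i)| .$$
Inequality (7) holds on every run, so it does not matter that $u$ depends on the future.

We now show that $\|H\|_q\le C\Lambda$, term by term.

- By (4), $\|r_j-r_{j-1}\|_q\le9\cdot2^{-j}$. The logarithmic term is at most $\log(R/\alpha)+2^j|r_j-r_{j-1}|$, so its norm is at most $C\Lambda$.
- We have $\sum_nx_n(i)^2\le2+2\sum_n\langle\psi_n(i),\xi_n\rangle^2$. The conditional mean of $\exp(\langle\psi_n(i),\xi_n\rangle^2/4)$ is $(1-\|\psi_n(i)\|^2/2)^{-1/2}\le e^{\|\psi_n(i)\|^2/2}$. By (2), $\mathbb E\exp(\frac14\sum_n\langle\psi_n(i),\xi_n\rangle^2)\le e^{1/2}$. So this term has norm at most $Cq$.
- Similarly, $\mathbb Ee^{\pm G(i)}\le e^{1/2}$, so $\|G\|_q\le Cq$.

Since $R\le2^q$, Hölder's inequality and (2) give
$$\mathbb E\sum_i|u_i|H(i)\le\Big(\frac2R\Big)^{1-2/q}\|r_j-r_{j-1}\|_q\,\|H\|_q\le\frac{C\,2^{-j}\Lambda}R .$$

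Put $e_n^j=\mu_n^j-a_n^j$. Take expectations in (7) and subtract (5). The terms in $Z$ cancel. The factor $2^j$ in $s$ cancels the factor $2^{-j}$ in both $b$ and the last display. This leaves
$$\sum_n\mathbb E\langle e_n^j-e_n^{j-1},D_n\rangle\le\frac{Cq\Lambda}{mR}. \tag{8}$$

**Step 3: summing over levels.** The vector $e_n^j-e_n^{j-1}$ is a function of $\mathcal Y$, and (3) gives $\mathbb E[D_n\mid\mathcal Y]=e_n^j$. We may therefore replace $D_n$ by $e_n^j$ in (8). Now use $2\langle e-e',e\rangle\ge\|e\|^2-\|e'\|^2$ and sum over $j$. Since $e_n^0=0$,
$$\sum_n\mathbb E\|\mu_n^J-a_n^J\|^2\le\frac{CJq\Lambda}{mR}.$$

Finally, Cauchy–Schwarz, (2) and (4) give
$$\sum_n\mathbb E\|\mu_n^J-p[\psi_n]\|^2\le\mathbb E\Big(p[(r_J-1)^2]\sum_np[\|\psi_n\|^2]\Big)\le\frac2R\cdot9\cdot4^{-J}\le\frac{18}{RM^2}.$$
Combining the last two displays, with $q\le3J$, proves the lemma. ∎

## D. Convergence rate of the reweighted training

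*Proof of Theorem 4.* The vector $\nabla L(\theta_t)$ lies in the convex hull of the training gradients, and $\hat g_t$ is the projection of $A_t$ onto that hull. Also, $A_t$ lies in the range of $\Pi_t$, and $\Pi_t\nabla L(\theta_t)=\sqrt\tau\,p[\phi_t]$. By Lemma 2,
$$\|\hat g_t-\nabla L(\theta_t)\|^2\le\|A_t-\nabla L(\theta_t)\|^2\le\tau\Big\|\frac{A_t}{\sqrt\tau}-p[\phi_t]\Big\|^2+\frac\tau{\alpha k}. \tag{9}$$

If $m=0$, the first term on the right is at most $\tau$. Since then $M<J(J+1)$, the theorem follows. So assume $m\ge1$, which gives $1/m\le2J(J+1)/M$.

Write $\phi_t=\sum_R\phi_t^R+\phi_t^\infty$, splitting the examples by class, with $\phi_t^\infty$ supported on the dropped examples. A dropped example has $E(i)>M$, so these examples have $p$-mass at most $1/M$. Cauchy–Schwarz and Lemma 2 give $\|p[\phi_t^\infty]\|^2\le1/M$.

For class $R$, we have $\phi_t^R=M\sqrt{RT}\,\psi_n$ throughout step $t$. Jensen's inequality over the $M^2$ sub-steps, followed by Lemma 3, gives
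$$\frac1T\sum_t\mathbb E\big\|M\sqrt{RT}\,\bar a_{R,t}-p[\phi_t^R]\big\|^2\le R\sum_n\mathbb E\|a_n^J-p[\psi_n]\|^2\le\frac{CJ^2\Lambda}m .$$
The vector $A_t/\sqrt\tau-p[\phi_t]$ is a sum of $J+2$ such errors, counting the dropped examples. Its mean square, averaged over $t$, is therefore at most
$$(J+2)\Big((J+1)\frac{CJ^2\Lambda}m+\frac1M\Big)\le\frac{CJ^6\Lambda}M .$$
Substituting into (9) completes the proof. ∎

*Proof of Corollary 5.* Smoothness gives
$$L(\theta_{t+1})\le L(\theta_t)-\frac{\|\nabla L(\theta_t)\|^2}{2\beta}+\frac{\|\hat g_t-\nabla L(\theta_t)\|^2}{2\beta}.$$
Sum over $t$, take expectations, and apply Theorem 4. ∎

## E. The lower bound

*Proof of Theorem 6.* Partition $2Mr$ coordinates into $r$ groups of size $2M$. A training example chooses one coordinate $j$ and one sign $\sigma$ in each group. Its vector $z_i$ is the sum of the $r$ vectors $\sigma\sqrt{2M\lambda_j}\,\mathbf e_j$. The training set contains each possible choice once.

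For $v\in\{\pm1\}^{2Mr}$, let $p$ be uniform on the examples whose $r$ signs all agree with $v$. These form a fraction $2^{-r}\ge\alpha$ of the training set. Under $p$, the groups are independent and each has a diagonal second-moment matrix. Hence
$$\operatorname{Cov}_p(z)\preceq\operatorname{diag}(\lambda_j),\qquad\mu_j:=\mathbb E_pz_j=v_j\sqrt{\frac{\lambda_j}{2M}} .$$
The norm $\rho=\|\mu\|$ does not depend on $v$, and $\rho^2=\lambda_{[2Mr]}/(2M)$.

Let $h$ be the Huber function whose gradient is the projection onto the ball of radius $\rho$. It is convex and $1$-smooth. Put $f_i(\theta)=h(\theta)-\langle\theta,z_i\rangle$. Then $\nabla L=\nabla h-\mu$ has norm at most $2\rho$, and the gradient covariance is $\operatorname{Cov}_p(z)$. This proves the first property. Note that $L$ attains its minimum at $\theta=\mu$.

Now draw $v$ uniformly. The training set does not depend on $v$. A given coordinate is chosen by no validation example with probability $(1-1/(2M))^M\ge1/2$, and in that case its sign is uniform given all the data. Every estimator $\hat\mu$ therefore satisfies
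$$\mathbb E\|\hat\mu-\mu\|^2\ge\frac12\sum_{j\le2Mr}\frac{\lambda_j}{2M}=\frac{\lambda_{[2Mr]}}{4M}.$$
Taking $\hat\mu=\nabla h(\hat\theta)$ proves the second property. For $\mathrm{Err}$, use the optimizer that always chooses $\theta_t=0$, and take $\hat\mu=-\hat g_t$. ∎
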